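# Robustness at an Additive Price: Capped Re-weighting Strategies in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that is consistent on all light-tailed distributions cannot have logarithmic regret. In the guarantees of Robust Dirichlet Sampling and of robust UCB, the price is a slowly growing factor that multiplies a gap-dependent term. We show that this price can be made additive and independent of the gaps. Given any $g(T)\gg\log T$, our algorithm pulls each sub-optimal arm at most $g(T)+O(1)$ times in expectation whenever the means are finite. If the fourth moments are finite, it also matches the Burnetas–Katehakis bound of an oracle that knows each distribution up to a factor two. This holds with leading constant one, at every horizon and for all means, at the cost of $5g(T)$ pulls and a gap-free constant. We give lower bounds for the leading term, the burn-in time and the moment assumption. As applications, the same algorithm attains the $\sqrt{KT}$ rate in the worst case over the means, and Lai's constant for the Bayesian regret.

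## 1 Introduction

A learner faces $K\ge2$ arms and pulls one at each step. Arm $k$ returns i.i.d. rewards from an unknown law $\nu_k$ with mean $\mu_k$, independently of the other arms. We label an optimal arm as arm 1 and write $\Delta_k=\mu_1-\mu_k$. If $N_k(T)$ counts the pulls of arm $k$ in $T$ steps, the regret is
$$\mathcal R_T=\sum_k\Delta_k\,\mathbb E[N_k(T)].$$
By Lai and Robbins (1985) and Burnetas and Katehakis (1996), a strategy with sub-polynomial regret on a family $\mathcal F$ pulls a sub-optimal arm at least $(1-o(1))\log T/\mathcal K^{\mathcal F}_{\inf}(\nu_k,\mu_1)$ times in expectation, where
$$\mathcal K^{\mathcal F}_{\inf}(F,m)=\inf\{\mathrm{KL}(F,G):G\in\mathcal F,\ \mathbb E_G[X]>m\}.$$
We write $\mathcal K^B_{\inf}$ when $\mathcal F$ consists of the laws on $(-\infty,B]$.

**Overview of existing strategies.** When the family is known, this bound is well understood. It is attained for a known upper bound on the support (Honda and Takemura, 2015; Riou and Honda, 2020) and for known moment bounds (Baudry et al., 2023). Ramdas (2026) characterizes the families on which it is attainable. Sharp bounds that remain meaningful for small gaps exist for known parametric, sub-Gaussian or bounded models (Lai, 1987; Lattimore, 2018; Garivier et al., 2022). With a known bound $\kappa$ on the kurtosis, Lattimore (2017) obtains $O((\kappa+\sigma_k^2/\Delta_k^2)\log T)$ pulls, where $\sigma_k^2$ is the variance.

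Without such knowledge, consistency forces $\mathcal R_T/\log T\to\infty$ (Ashutosh et al., 2021). For any slowly growing $f$, the R-UCB algorithm of these authors has the bound $4f(T)\log T/\Delta_k^2+4$ on sub-Gaussian arms after a burn-in. A variant handles moments of order $1+\epsilon$.

Our starting point is the Dirichlet Sampling paper of Baudry, Saux and Maillard (2021), which treats optimality and robustness with different algorithms.

- **BDS** assumes a known mass $p$ within a known distance $\gamma$ of the unknown endpoint $B$ of the support. Its bound is $\log T/\mathcal K_{\inf}^{B'}+O(1)$, for an inflated endpoint $B'\ge B+\gamma$.
- **RDS** makes $O(\log T\log\log T)$ sub-optimal pulls on any light-tailed instance.

Both remainders depend on the gaps. More recently, Gupta et al. (2026) used empirical likelihood to obtain scale-free policies with finite-time guarantees for light tails. The cost of adapting to an unknown range or unknown moments is studied by Hadiji and Stoltz (2023), Genalti and Metelli (2026) and Do and Nguyen (2026). Fan and Glynn (2021) study the fragility of optimal algorithms.

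**Motivations.** On a fixed instance, every rate above $\log T$ is achievable by a robust algorithm, and $\log T$ is not. This says little about hard instances. A bound $f(T)\log T/\Delta^2$ loses an unbounded factor at every gap, and a gap-dependent remainder may hide most of the regret. We ask how many pulls robustness costs *uniformly over the gaps*.

Our benchmark is an oracle that is told each law up to a factor two. Its Burnetas–Katehakis constant is
$$\mathcal K_{\rm loc}(F,m)=\inf\{\mathrm{KL}(F,G):\ \tfrac12F\le G\le2F,\ \mathbb E_G[X]>m\},$$
with $\inf\emptyset=\infty$ and $1/\infty=0$. This constant is meaningful for unbounded laws. For bounded laws, $\mathcal K_{\rm loc}\ge\mathcal K^B_{\inf}$ even when $B$ is the exact endpoint.

**Outline.** Section 2 defines *Capped Re-weighting* (CR), whose only parameter is a budget $g(T)\gg\log T$. Section 3 extends the RDS guarantee to all finite-mean laws and any such $g$. Its main result is that, under finite fourth moments,
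$$\mathbb E[N_k(T)]\le\frac{\log T}{\mathcal K_{\rm loc}(\nu_k,\mu_1)}+5g(T)+C',$$
where $C'$ depends neither on $T$ nor on the means. To our knowledge, no bound of this form was known for an algorithm that has no information on the distributions. The same section gives lower bounds, and Section 4 derives worst-case and Bayesian guarantees. Proofs are in the appendices.

## 2 The Capped Re-weighting Algorithm

**Background.** Dirichlet Sampling re-weights observations $X_1,\dots,X_n$ by normalized exponential variables. The Chernoff exponent of the event that the re-weighted mean exceeds $m$ is $\sup_\lambda\sum_i\log(1+\lambda(m-X_i))$ (Riou and Honda, 2020; Baudry et al., 2021). This is also the empirical likelihood statistic. One large reward forces $\lambda$ to be small, which is why the sample maximum enters the RDS bound.

We remove this effect by capping the weights. Let
$$\phi(u)=\min_{0<w\le2}\{wu+w-1-\log w\}=\begin{cases}\log(1+u),&u\ge-\frac12,\\ 2u+1-\log2,&u<-\frac12,\end{cases}\tag{1}$$
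and
$$I_n(m)=\sup_{\lambda\ge0}\sum_{i=1}^n\phi\big(\lambda(m-X_i)\big).$$
The function $\phi$ is concave, increasing and 2-Lipschitz, and $\phi(u)\le u$. It plays the role of an influence function, as in Catoni (2012). The function $I_n$ is non-decreasing and left-continuous. It vanishes below the sample mean and is infinite above the sample maximum. We use this exponent directly instead of drawing weights, so CR is deterministic.

**Discounted index.** Let $M_t=4\lceil32\log(t+1)\rceil$, and let $g$ be a non-decreasing integer sequence with $g(t)\ge M_t$. Put $\ell(x)=\log(x\log x)$ for $x\ge e$, and $\ell(x)=1$ otherwise. For the first $n$ rewards of arm $k$, define
$$U_k(t,n)=\max\Big\{m:\ \Big(1-\frac{g(t)}n\Big)I_n(m)\le\ell\Big(\frac t{Kn}\Big)\Big\}\quad\text{if }n>g(t),\tag{2}$$
and $U_k(t,n)=+\infty$ otherwise. Then $U_k(t,n)$ is non-decreasing in $t$.

Thresholds in $t/n$ and $t/(Kn)$ go back to Lai (1987) and Audibert and Bubeck (2009). The factor $1-g(t)/n$ treats the sample as if it had $g(t)$ fewer points, so it costs $O(g(T))$ pulls whatever the gap. It resembles a Bartlett correction (DiCiccio et al., 1991). The key point of our analysis is that it absorbs the whole effect of the unknown tail once $g(t)/\log t$ exceeds a multiple of the kurtosis.

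**Safety interval.** For $n>g(t)$, form $M_t$ disjoint consecutive blocks of $\lfloor n/M_t\rfloor$ rewards and sort their means increasingly. Let $Q_k^-(t,n)$ and $Q_k^+(t,n)$ be the block means of ranks $M_t/4$ and $3M_t/4+1$. This is a median-of-means interval, close in spirit to that of Kuchibhotla et al. (2024). It protects the algorithm when the fourth moment is infinite.

> **Algorithm 1 (CR).** At step $t$, let $n_k=N_k(t-1)$.
> 1. If some arm has $n_k\le g(t)$, pull such an arm.
> 2. Otherwise, project each $U_k(t,n_k)$ onto $[Q_k^-(t,n_k),Q_k^+(t,n_k)]$ and pull an arm with the largest projection.

Forced exploration at a super-logarithmic rate is classical (Vakili et al., 2013). The decisions of CR are unchanged by an increasing affine transformation of the rewards.

## 3 Regret Analysis and Technical Results

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. The sharp bounds use one condition, whose parameter is not given to the algorithm.

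**Condition $(\mathrm C_\kappa)$.** Each arm has variance $\sigma_k^2\in(0,\infty)$ and satisfies $\mathbb E_{\nu_k}[(X-\mu_k)^4]\le\kappa\sigma_k^4$.

Non-degenerate light-tailed arms satisfy this condition for some $\kappa\ge1$. By Cauchy–Schwarz, the standardized third absolute moment is then at most $\sqrt\kappa$. We write $\sigma=\max_k\sigma_k$. For a large enough universal constant $C_0$, the burn-in time is
$$T_\kappa=\inf\{t_0\ge3:\ g(t)\ge C_0\kappa\log t\ \text{ for all }t\ge t_0\}.$$
It is finite whenever $g(t)/\log t\to\infty$. The constants $c,C$ below do not depend on $C_0$.

The regret is governed by two objects:
$$Z_t=\sup_{n\ge1}\big(\mu_1-U_1(t,n)\big)_+,\qquad \mathcal A_k(t,d)=\{n\ge1:U_k(t,n)\ge\mu_k+d\sigma_k\}.$$
The first measures the under-estimation of arm 1. It is non-increasing in $t$ and depends only on the rewards of arm 1. The second is non-decreasing in $t$ and depends only on the rewards of arm $k$.

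**Lemma 1 (Regret decomposition).** *Assume $(\mathrm C_\kappa)$. There is a random set of "safe" steps $t\ge T_\kappa$, whose complement has expected size at most $T_\kappa+CK$, with the following property. If arm $k$ is pulled at a safe step $t$ and $Z_t\le\Delta_k-d\sigma_k$ for some $d>0$, then $N_k(t-1)\in\mathcal A_k(t,d)$.*

Each value of $N_k(t-1)$ corresponds to at most one pull of arm $k$. It therefore suffices to control $Z_t$ and the size of $\mathcal A_k$.

### 3.1 Technical tools: rate and boundary crossings of the index

The first lemma compares the rate at which CR gathers evidence with the rate of the oracle.

**Lemma 2 (Local rate).** *Let $X\sim F$ have mean 0, variance 1, third moment $s$ and fourth moment at most $\kappa$. Put*
$$H(d)=\frac2{d^2}+\frac{4s}{3d},\qquad D(d)=\mathbb E\big[\phi(d(d-X))\big],\qquad d_0=\frac{c_0}{\sqrt\kappa},$$
*where $c_0\le1/2$ is a small enough universal constant.*

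*(a) For $0<d\le2d_0$, we have $D(d)\in[0.4d^2,0.6d^2]$ and $|1/D(d)-H(d)|\le C\kappa$.*

*(b) For $0<d\le2d_0$, some law $G_d$ with mean $d$ and $F/2\le G_d\le2F$ satisfies $|1/\mathrm{KL}(F,G_d)-H(d)|\le C\kappa$.*

*(c) For all $d>0$, $|1/\mathcal K_{\rm loc}(F,d)-H(d)|\le C\kappa$. For $d\le d_0$, $\mathcal K_{\rm loc}(F,d)\in[0.4d^2,0.6d^2]$.*

Beyond variance and skewness, the tails thus affect the inverse rate only through a term that stays bounded as the gap vanishes. This is why an additive price is possible. From now on, $H$ and $D$ refer to the standardized law of the sub-optimal arm under study.

**Lemma 3 (Under-estimation of the best arm).** *Assume $(\mathrm C_\kappa)$. For every $\eta>0$,*
$$\sup_{t\ge T_\kappa}t\,\mathbb P(Z_t>\eta)+\sum_{t\ge T_\kappa}\mathbb P(Z_t>\eta)\le CK\Big(1+\frac{\sigma_1^2}{\eta^2}\Big).$$

**Lemma 4 (Over-estimation of a sub-optimal arm).** *Assume $(\mathrm C_\kappa)$. Let $t\le T$, $0<d\le d_0$ and $L\ge1$ satisfy $td^2/K\le e^L$. Write $g=g(T)$ and $D=D(d)$, and read intervals as sets of integers. Then*

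*(a) $\mathbb E\big|\mathcal A_k(t,d)\cup[1,g+L/(2D)]\big|\le L/D+4g+C/d^2$;*

*(b) $\mathbb E\big|\mathcal A_k(t,d)\setminus[1,g+2L/D]\big|\le C/d^2$.*

### 3.2 Theoretical guarantees for Capped Re-weighting

For a sub-optimal arm $k$, write
$$\mathcal K_k=\mathcal K_{\rm loc}(\nu_k,\mu_1),\qquad L_k=\log\max\Big\{e,\ \frac TK\min\Big(1,\frac{\Delta_k^2}{\sigma_k^2}\Big)\Big\}.$$

**Theorem 1 (Robustness at an additive price).** *Let $k$ be a sub-optimal arm.*

*(a) If all means are finite and $g(t)/\log t\to\infty$, then CR satisfies $\mathbb E[N_k(T)]\le g(T)+O(1)$.*

*(b) Under $(\mathrm C_\kappa)$, for every $T$,*
$$\mathbb E[N_k(T)]\le\frac{L_k}{\mathcal K_k}+CK\Big(1+\frac{\sigma^2}{\Delta_k^2}\Big)+5g(T)+T_\kappa.\tag{3}$$

*(c) Under $(\mathrm C_\kappa)$, if $T_\kappa<\infty$, there is $C'$ depending only on $K,g,\kappa$ and $\sigma/\sigma_k$ such that, for all means and all $T$,*
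$$\mathbb E[N_k(T)]\le\frac{\log T}{\mathcal K_k}+5g(T)+C'.\tag{4}$$

Part (a) weakens the light-tail assumption of RDS to a finite mean and allows any super-logarithmic rate. Taken alone, it is a modest extension of Ashutosh et al. (2021). The main contribution is that (b) and (c) hold for the same algorithm.

For a bounded arm, (4) remains true with $\mathcal K_{\inf}^{B_k}(\nu_k,\mu_1)$ in place of $\mathcal K_k$, where $B_k$ is the exact unknown endpoint. Unlike in the BDS bound, no pair $(\gamma,p)$ is needed and the endpoint is not inflated. For any arm with skewness $s_k$, bounded or not, Lemma 2 gives
$$\frac1{\mathcal K_k}=\frac{2\sigma_k^2}{\Delta_k^2}+\frac{4s_k\sigma_k}{3\Delta_k}+O(\kappa).\tag{5}$$

On a fixed instance, a super-logarithmic $g(T)$ eventually dominates (4), as it must. The oracle term dominates when $\Delta_k^2/\sigma_k^2\ll\log T/g(T)$. If $\kappa$ is known, the choice $g(t)=\lceil C_0\kappa\log(t+1)\rceil$ gives $T_\kappa=3$ and logarithmic regret. This sharpens the bound of Lattimore (2017) to the constant (5).

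**Limits of the guarantee.** For $K=2$, let $\nu^\delta$ be the instance where arm 2 is uniform on $\{-1,1\}$ and arm 1 is the same law shifted by $\delta$.

**Theorem 2 (Lower bounds).** *Consider any strategy.*

*(a) Leading term. Let $T\ge3$ and $\Gamma\ge1$. Suppose that $\mathbb E[N_j(T)]\le\Gamma(1+\sigma^2/\Delta_j^2)$ for every sub-optimal arm of every instance satisfying $(\mathrm C_{128\kappa})$. Then, on every instance satisfying $(\mathrm C_\kappa)$, each sub-optimal arm has*
$$\mathbb E[N_k(T)]\ge\frac1{\mathcal K_k}\Big(\log\frac{T\Delta_k^2}{K\sigma^2}-\log(\Gamma\log^2T)-C\Big)-C\kappa\log T.$$

*(b) Budget and burn-in. Suppose that $\mathbb E[N_2(T)]\le b$ on $\nu^1$. For each $v\ge2$, there is a bounded instance depending only on $v$, with gap 1, variances at most $5v$ and kurtosis at most $6v$, on which $\mathcal R_T\ge\frac T4e^{-2b/v}-b$.*

*(c) Moments. Let $2<q<4$. Suppose that $\mathbb E[N_2(T)]\le2\delta^{-2}\log T+(\log T)^{1+o(1)}$ on $\nu^\delta$, uniformly in $\delta\in(0,1]$. Then for each large $T$ there is an instance with variances in $[1/2,2]$, absolute central $q$-th moments at most $C$ and gap at least $1/\log T$, whose sub-optimal arm is pulled at least $e^{\sqrt{\log T}}/5$ times in expectation.*

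Take $\log T\ll g(T)=O(\log^2T)$ and fix the centered laws of the arms. Then CR satisfies the hypothesis of (a) with $\Gamma=O(g(T))$. Hence, uniformly over the means,
$$\mathbb E[N_k(T)]=\frac{L_k+O(\log\log T)}{\mathcal K_k}+O(g(T)).$$
Up to these error terms, no strategy with a polylogarithmic $\Gamma$ does better.

In (b), take $b$ of order $g(T)$ and $v=\max(2,4b/\log T)$. The regret is then at least $\sqrt T/4-b$. So $g$ must be super-logarithmic, and a polylogarithmic bound cannot start before $g(T)/\log T$ is of the order of the kurtosis. This is the scale that defines $T_\kappa$.

Part (c) shows that, for $g(T)=(\log T)^{1+o(1)}$, the kurtosis in (4) cannot be replaced by a standardized moment of lower order.

## 4 Application to worst-case and Bayesian regret

Small gaps dominate both of these criteria. An additive price therefore disappears from their leading terms, whereas a multiplicative one does not.

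**Corollary 3.** *Assume $(\mathrm C_\kappa)$ and $T_\kappa<\infty$.*

*(a) CR satisfies $\mathcal R_T\le C\sigma\sqrt{KT}+(5g(T)+T_\kappa+CK)\sum_k\Delta_k$.*

*(b) Fix the centered laws and draw the means from a prior with bounded support. Suppose that on $(0,\infty)$ each $\Delta_k$ has a bounded density $f_k$ with a right limit at 0. If $g(T)=o(\log^2T)$, the Bayesian regret of CR is at most*
$$\Big(\frac12\sum_k\sigma_k^2f_k(0^+)+o(1)\Big)\log^2T.$$

The rate in (a) is minimax already for Gaussian arms with known variance. For Gaussian arms with a known common variance and a regular prior, the constant in (b) is the optimal one found by Lai (1987). CR attains it without knowing the prior, the variance or the Gaussian shape. In comparison, the R-UCB bound yields the orders $\sqrt{KTf(T)\log T}$ and $f(T)\log^2T$.

## 5 Conclusion

Under finite fourth moments, knowing nothing about the distributions costs $O(g(T))$ pulls per arm, uniformly over the gaps, for any $g(T)\gg\log T$. The same algorithm keeps near-logarithmic regret on every finite-mean instance. We have not optimized the universal constants or evaluated CR numerically. Two questions remain open: whether a randomized Dirichlet index can satisfy (3), and what the exact $\log\log T$ term between Theorems 1 and 2 is.

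## A Proof of Lemma 1

Call $t\ge T_\kappa$ safe if it is not the first pull of an arm and if $\mu_j\in[Q_j^-(t,n),Q_j^+(t,n)]$ for all $j$ and all $g(t)<n<t$.

For $t\ge T_\kappa$ and $C_0$ large, each block contains at least $64\kappa$ rewards. By the Berry–Esseen theorem, a block mean lies strictly on a given side of $\mu_j$ with probability at most $\frac12+\sqrt{\kappa/(64\kappa)}=\frac58$. If the interval misses $\mu_j$, more than three quarters of the block means lie strictly on one side. By Hoeffding's inequality, this has probability at most $2e^{-M_t/32}\le2t^{-4}$. Summing over $j,n,t$ bounds the expected number of unsafe steps.

Let arm $k$ be pulled at a safe step, with $n=N_k(t-1)\ge1$. If $n\le g(t)$, then $U_k(t,n)=\infty$ and the claim holds. Otherwise rule 2 was used, so the projection for arm $k$ is at least the projection for arm 1. Both intervals contain the true means, hence
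$$\max(U_k(t,n),\mu_k)\ge\min\big(U_1(t,N_1(t-1)),\mu_1\big)\ge\mu_1-Z_t\ge\mu_k+d\sigma_k.$$
Since $d>0$, we get $n\in\mathcal A_k(t,d)$. ∎

## B Technical results on the capped index

For all real $u$,
$$\Big|\phi(u)-u+\frac{u^2}2-\frac{u^3}3\Big|\le Cu^4,\qquad e^{\phi(u)}\le1+u+Cu^4,\qquad e^{\phi(u)/2}\le1+\frac u2-\frac{u^2}{16}+Cu^4.\tag{6}$$
Each inequality follows from Taylor's formula near zero. Away from zero, the term $Cu^4$ dominates.

### B.1 Proof of Lemma 2

Recall that $s^2\le\kappa$. For $c_0$ small and $d\le2d_0$, any quantity of the form
$$\frac{d^2}2-\frac{sd^3}3+O(\kappa d^4)\tag{7}$$
lies in $[0.4d^2,0.6d^2]$ and has reciprocal $H(d)+O(\kappa)$. All implied constants in this proof are universal.

**(a)** For $u=d(d-X)$, we have $\mathbb Eu=d^2$, $\mathbb Eu^2=d^2+d^4$, $\mathbb Eu^3=-sd^3+O(d^4)$ and $\mathbb Eu^4=O(\kappa d^4)$. By (6), $D(d)$ has the form (7).

**(b)** Let $\psi(u)=1+\bar u+\bar u^2$, where $\bar u$ is the projection of $u$ onto $[-1/4,1/4]$. Its values lie in $[13/16,21/16]$. On all of $\mathbb R$,
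$$|\psi(u)-1-u-u^2|\le C\min(|u|^3,u^4),\qquad\log\psi(u)=u+\frac{u^2}2-\frac{2u^3}3+O(u^4).$$
For $0<\lambda\le4d_0$, let $G$ have density $\psi(\lambda X)/\mathbb E\psi(\lambda X)$ with respect to $F$. This density lies in $[1/2,2]$. Since $\mathbb E\psi(\lambda X)=1+\lambda^2+O(\kappa\lambda^4)$,
$$\mathbb E_G[X]=\lambda+s\lambda^2+O(\kappa\lambda^3),\qquad\mathrm{KL}(F,G)=\frac{\lambda^2}2+\frac{2s\lambda^3}3+O(\kappa\lambda^4).$$
By continuity, some $\lambda\in[d/2,2d]$ gives mean $d$. Then $\lambda=d-sd^2+O(\kappa d^3)$, and substitution shows that the divergence has the form (7).

**(c)** Let $G$ be feasible for $\mathcal K_{\rm loc}(F,d)$. Taking $w=dG/dF$ in (1) and integrating gives
$$D(d)\le d\,(d-\mathbb E_G[X])+\mathrm{KL}(F,G)\le\mathrm{KL}(F,G).$$
For $d\le d_0$, the laws $G_{d'}$ with $d'\downarrow d$ are feasible, so $\mathcal K_{\rm loc}(F,d)$ has the form (7). For $d>d_0$, monotonicity gives $1/\mathcal K_{\rm loc}(F,d)\le C\kappa$, and also $|H(d)|\le C\kappa$. ∎

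### B.2 Boundary crossings

We first show that the objective defining $I_n$ is flat near its maximum.

**Lemma 5.** *If $S(\lambda)=\sum_i\phi(\lambda a_i)$ attains its maximum over $\lambda\ge0$ at $\hat\lambda>0$, then $S(\theta\hat\lambda)\ge(1-C(1-\theta)^2)S(\hat\lambda)$ for all $\theta\in[1/2,1]$.*

*Proof.* The derivative $\phi'$ is Lipschitz, and $-\phi''(v)=(1+v)^{-2}\mathbf 1\{v>-1/2\}$ almost everywhere. For $v$ between $u/2$ and $u$, this gives $u^2|\phi''(v)|\le4\min(u^2,1)$. Hence
$$\phi(\theta u)\ge\phi(u)-(1-\theta)u\phi'(u)-2(1-\theta)^2\min(u^2,1).$$
Also,
$$\phi(u)-u\phi'(u)=\int_0^uv|\phi''(v)|\,dv\ge c\min(u^2,1).$$
Sum both inequalities over $u_i=\hat\lambda a_i$ and use $\sum_iu_i\phi'(u_i)=0$. ∎

The next estimate is a self-normalized moderate deviation bound in the spirit of Shao (1997). Because of the discount, nothing is lost in the exponent.

**Lemma 6.** *Let $Y_i$ be i.i.d. with mean 0, variance 1 and fourth moment at most $\kappa$. For $0<\epsilon\le1$, put*
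$$S_n(\lambda)=\sum_{i\le n}\phi(\lambda(Y_i-\epsilon)),\qquad J_n=\sup_{\lambda\ge0}S_n(\lambda).$$
*There is a universal $C_1$ such that, if $y\ge1$ and the integer $N$ satisfies $N\ge h\ge C_1\kappa y$, then with $z=N\epsilon^2$,*
$$\mathbb P\big(\exists n\in(N,2N]:(1-h/n)J_n>y\big)\le C\sqrt y\,e^{-y-c\sqrt{zy}}+C\min(e^{-3y},z^{-2}).$$

*Proof.* Throughout, $n$ ranges over $(N,2N]$. The event implies that $J_n>y':=y(1+h/(2N))$ for some $n$. Set
$$\lambda_-^2=c_1y/N,\qquad\lambda_+^2=96y/N,$$
with $c_1\le1$ small and universal. Note that $\kappa\lambda_+^2\le96/C_1$ can be made as small as needed. Define
$$E_-=\{\exists n,\ \exists\lambda\le\lambda_-:S_n(\lambda)>y\},\qquad E_+=\{\exists n:S_n(\lambda_+)>0\}.$$

*A polynomial bound.* Since $\phi(u)\le u$, either event forces $\sum_{i\le n}Y_i>N\epsilon$ for some $n$. Doob's inequality gives
$$\mathbb P(E_-\cup E_+)\le\frac{12N^2+2N\kappa}{(N\epsilon)^4}\le14z^{-2}.$$

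*Large $\lambda$.* By (6), $\mathbb Ee^{\phi(\lambda_+Y)/2}\le e^{-\lambda_+^2/32}$. As $\phi$ is increasing, $\exp(S_n(\lambda_+)/2+n\lambda_+^2/32)$ is a supermartingale. Ville's inequality gives
$$\mathbb P(E_+)\le e^{-N\lambda_+^2/32}=e^{-3y}.$$

*Small $\lambda$.* For $\theta\in[0,1]$,
$$\phi(\theta u)\le f_\theta(u):=\theta u\,\mathbf 1\{u\le1\}+\log(1+u)\mathbf 1\{u>1\}.$$
This bound is affine in $\theta$. So $E_-$ implies $\sum_{i\le n}f_\theta(\lambda_-Y_i)>y$ for some $n$ and some $\theta\in\{0,1\}$. We have $e^{4f_\theta(u)}\le1+4\theta u+C(u^2+u^4)$, hence $\mathbb Ee^{4f_\theta(\lambda_-Y)}\le e^{C\lambda_-^2}$. By Ville's inequality and the choice of $c_1$,
$$\mathbb P(E_-)\le2e^{-4y+2CN\lambda_-^2}\le2e^{-3y}.$$

*Intermediate $\lambda$.* Suppose that $J_n>y'$ and that neither $E_-$ nor $E_+$ holds. The function $S_n$ is concave with $S_n(0)=0\ge S_n(\lambda_+)$, so its maximum is attained in $(\lambda_-,\lambda_+)$.

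Take a geometric grid of $[\lambda_-,\lambda_+]$ that starts at $\lambda_-$ and has ratio $1+c_2/\sqrt y$, with $c_2$ small. It has at most $C\sqrt y$ points. By Lemma 5, one of them satisfies
$$S_n(\lambda)\ge\Big(1-\frac1{2y}\Big)y'\ge y'-1.$$
By (6), $\mathbb Ee^{\phi(\lambda(Y-\epsilon))}\le e^{-\lambda\epsilon+C\kappa\lambda^4}$. For a fixed grid point, Ville's inequality bounds the probability of such a crossing by
$$\exp\big(1-y'-N\lambda_-\epsilon+2CN\kappa\lambda_+^4\big).$$
The last term in the exponent is at most $C\kappa y^2/N$. For $C_1$ large, this is at most $yh/(2N)=y'-y$. The probability is thus at most $e^{1-y-\sqrt{c_1zy}}$, and a union bound over the grid concludes. ∎

### B.3 Proof of Lemma 3

Apply Lemma 6 with $Y_i=(\mu_1-X_i)/\sigma_1$ and $\epsilon=\min(1,\eta/\sigma_1)$. If $Z_t>\eta$, then some $n>g(t)$ satisfies $(1-g(t)/n)J_n>\ell(t/(Kn))$. This $n$ lies in $(N,2N]$ for some power of two $N>g(t)/2$. Take
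$$h=g(t)/2,\qquad x=\max\big(e,t/(2KN)\big),\qquad y=\ell(x)\le2\log t.$$
For $t\ge T_\kappa$ and $C_0\ge4C_1$, the hypotheses of Lemma 6 hold. Since $\log x\le y\le2\log x$ and $e^{-y}=1/(x\log x)$, this block contributes at most
$$p(x,z)=C\frac{e^{-c\sqrt{z\log x}}}{x\sqrt{\log x}}+C\min(x^{-3},z^{-2}),\qquad z=N\epsilon^2.$$

Put $w(z)=\min(z^{-1/2},z^{-4/3})$. The function $p$ is non-increasing in $x\ge e$ and satisfies
$$p(x,z)\le\frac{Cw(z)}x,\qquad\int_e^\infty p(x,z)\,dx\le C\frac{e^{-c\sqrt z}}{\sqrt z}+C\min(1,z^{-4/3})\le Cw(z).$$
So the block contributes at most $CKNw(z)/t$ at time $t$, and at most $CKNw(z)$ to the sum over $t$. Finally,
$$\sum_{N=2^j}Nw(N\epsilon^2)=\frac1{\epsilon^2}\sum_{z=2^j\epsilon^2}\min(z^{1/2},z^{-1/3})\le\frac C{\epsilon^2}.\qquad∎$$

### B.4 Proof of Lemma 4

We use the renewal bound of Daley (1980). If $W_n$ is a random walk from 0 whose i.i.d. real increments $\xi$ have mean $D>0$ and finite variance, then
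$$\sum_{n\ge0}\mathbb P(W_n\le x)\le\frac xD+\frac{\mathbb E\xi^2}{D^2}\qquad\text{for all }x\ge0.\tag{8}$$
Take $\xi_i=\phi(d(d-X_i))$, where the $X_i$ are the standardized rewards of arm $k$. Then $\mathbb E\xi^2\le8d^2$, so $\mathbb E\xi^2/D^2\le C/d^2$. By (2), every $n\in\mathcal A_k(t,d)$ with $n>g$ satisfies
$$W_n\le\frac n{n-g}\,\ell\Big(\frac t{Kn}\Big).\tag{9}$$

**(a)** Let $n_0=g+L/(2D)$ and $x=L+1+4gD$. For $n>n_0$, we have $t/(Kn)\le1.2e^L/L$, so $\ell(t/(Kn))\le L+1$. Then (9) gives $W_n\le(L+1)(1+2gD/L)\le x$. The set in (a) is therefore contained in
$$\{n:W_n\le x\}\cup\{n\le n_0:W_n>x\}.$$
By (8), the first set has expected size at most $L/D+4g+C/d^2$. Since $n_0D\le x/2$, Chebyshev's inequality bounds the expected size of the second by $4n_0^2\,\mathbb E\xi^2/x^2\le\mathbb E\xi^2/D^2$.

**(b)** For $n>g+2L/D$, we have $t/(Kn)\le e^L/L$, so $\ell(t/(Kn))\le L$. Then (9) gives $W_n\le nD/2$. Apply (8) at $x=0$ to the increments $\xi_i-D/2$. ∎

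## C Regret bounds of Sections 3.2 and 4

### C.1 Proof of Theorem 1

**(a)** The block size is at least $\lfloor g(t)/M_t\rfloor$, which tends to infinity. By the weak law of large numbers, for large $t$ each block mean of arm $j\in\{1,k\}$ is within $\Delta_k/3$ of $\mu_j$ with probability at least $7/8$.

If the safety interval leaves this range, at least a quarter of the block means do. By Hoeffding's inequality, this has probability at most $e^{-M_t/32}\le t^{-4}$ for each $n$. So for large $t$, rule 2 selects arm $k$ with probability at most $2t^{-3}$. Rule 1 selects it at most $g(T)+1$ times.

**(b)** We may assume $T\ge T_\kappa$. Write
$$g=g(T),\quad L=L_k\le\log T,\quad\delta=\Delta_k/\sigma_k,\quad d_1=\tfrac12\min(\delta,d_0).$$
With $C_0$ large, each term $C\kappa\log T$ below is at most $g$.

Discard the unsafe steps and the steps with $Z_t>\Delta_k/2$. By Lemmas 1 and 3, their expected number is at most $T_\kappa+CK(1+\sigma_1^2/\Delta_k^2)$. The remaining pulls of arm $k$ occur at distinct sample sizes in $\mathcal A_k(T,d_1)$, and Lemma 4(a) gives
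$$\mathbb E|\mathcal A_k(T,d_1)|\le CL/d_1^2+4g.\tag{10}$$
If $\delta>d_0$, this is at most $C\kappa\log T+4g\le5g$. If $\delta\le d_0$ and $L<32$, it is at most $C/\delta^2+4g$. In both cases (3) follows.

Suppose now that $\delta\le d_0$ and $L\ge32$, so that $T=Ke^L/\delta^2$. We use a coarse comparison with arm 1 at early times and a fine one afterwards. Set
$$t_1=\big\lfloor Ke^{L/32}/\delta^2\big\rfloor,\qquad d_2=\delta\Big(1-\frac1L\Big),\qquad\mathcal E=\big\{Z_{\max(t_1+1,T_\kappa)}>\Delta_k/L\big\}.$$
Since $Z_t$ is non-increasing, Lemma 1 shows that outside $\mathcal E$ the remaining pulls occur at sample sizes in
$$\mathcal B=\mathcal A_k(t_1,d_1)\cup\mathcal A_k(T,d_2).$$
Apply Lemma 4(b) to the first set with level $L/32$, and Lemma 4(a) to the second with level $L$. By Lemma 2(a),
$$\frac{2(L/32)}{D(d_1)}\le\frac{0.625\,L}{\delta^2}\le\frac L{2D(d_2)}.$$
So the interval removed in the first application is contained in the interval added in the second. It follows that
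$$\mathbb E|\mathcal B|\le L/D(d_2)+4g+C/\delta^2.$$

On $\mathcal E$ we use (10). This event is independent of the rewards of arm $k$, so the expected number of remaining pulls is at most
$$\mathbb P(\mathcal E^c)\,\mathbb E|\mathcal B|+\mathbb P(\mathcal E)\,\mathbb E|\mathcal A_k(T,d_1)|\le\frac L{D(d_2)}+4g+\frac C{\delta^2}+\mathbb P(\mathcal E)\frac{CL}{\delta^2}.$$
By Lemma 3, the last term is at most
$$CL^3e^{-L/32}\Big(1+\frac{\sigma_1^2}{\Delta_k^2}\Big)\le C\Big(1+\frac{\sigma_1^2}{\Delta_k^2}\Big).$$
Finally, $|H'(d)|\le C/d^3$ for $d\le2d_0$, so Lemma 2 gives
$$\frac L{D(d_2)}\le LH(\delta)+\frac C{\delta^2}+C\kappa L\le\frac L{\mathcal K_k}+\frac C{\delta^2}+g.$$
This proves (3).

**(c)** The gap-dependent remainder in (3) is $r/\delta^2$, where $r=CK\sigma^2/\sigma_k^2$. If $\log T<r+1$, then $N_k(T)\le e^{r+1}$. Otherwise $L_k\le\log T$, and there are two cases.

- If $\delta\ge\min(d_0,e^{-r/2})$, then $r/\delta^2$ is bounded in terms of $r$ and $\kappa$.
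- If $\delta<\min(d_0,e^{-r/2})$, then $\log T-L_k\ge r$ and $1/\mathcal K_k\ge1/\delta^2$. Hence $L_k/\mathcal K_k+r/\delta^2\le\log T/\mathcal K_k$. ∎

### C.2 Proof of Corollary 3

**(a)** We may assume $T\ge T_\kappa$. The unsafe steps and the steps with $Z_t>\sigma_1$ number at most $T_\kappa+CK$ in expectation.

Among the other steps, a pull with gap below $2Z_t$ costs at most $2\min(Z_t,\sigma_1)$. By Lemma 3,
$$\mathbb E\min(Z_t,\sigma_1)\le\int_0^{\sigma_1}\min\Big(1,\frac{CK\sigma_1^2}{t\eta^2}\Big)d\eta\le C\sigma_1\sqrt{K/t}.$$
These pulls therefore cost at most $C\sigma\sqrt{KT}$ in total. So do the pulls with gap at most $\sigma\sqrt{K/T}$.

For any other arm, Lemma 1 and (10) bound the remaining regret by $C\sigma_k^2L_k/\Delta_k+5g(T)\Delta_k$. Since $L_k\le1+\sqrt{T/K}\,\Delta_k/\sigma_k$, the first term is at most $C\sigma\sqrt{T/K}$. Summing over $k$ concludes.

**(b)** Here the implied constants depend on the prior, the centered laws and $g$. Gaps below $T^{-1/2}$ contribute $O(1)$, because $f_k$ is bounded. For larger gaps, $L_k=\log(T\Delta_k^2)+O(1)$, and (3) and (5) give
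$$\Delta_k\mathbb E[N_k(T)]\le\frac{2\sigma_k^2\log(T\Delta_k^2)}{\Delta_k}+O\Big(\frac1{\Delta_k}+g(T)\Big).$$
The remainder integrates to $O(\log T+g(T))=o(\log^2T)$. For fixed $a>0$, gaps above $a$ contribute $O(\log T)$ to the first term, while
$$\int_{T^{-1/2}}^a\frac{2\log(Tx^2)}x\,dx=\frac12\log^2(Ta^2).$$
Let $T\to\infty$, then $a\to0$. ∎

## D Proof of Theorem 2

Let two instances differ only in arm $k$, and mark the second with a prime. Put $\mathcal I=\mathbb E[N_k(T)]\,\mathrm{KL}(\nu_k,\nu_k')$ and $E=\{N_k(T)\le T/2\}$. The data-processing inequality (Garivier et al., 2019) and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Chapters 14–15) give, respectively,
$$\mathcal I\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}-\log2,\tag{11}$$
$$\mathbb E[N_k(T)]+\mathbb E'[T-N_k(T)]\ge\frac T4e^{-\mathcal I}.\tag{12}$$

**(a)** Let $\delta=\Delta_k/\sigma_k$. If $\delta\ge1$, then $\mathcal K_k=\infty$, because a density in $[1/2,2]$ moves the mean by at most $\sigma_k$. If $d_0<\delta<1$, then $1/\mathcal K_k\le C\kappa$. In both cases the claimed bound is non-positive for $C$ large.

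Assume $\delta\le d_0$. Replace arm $k$ by the law $G_d$ of Lemma 2, expressed in the original units, with $d=\delta(1+1/\log T)$. Its variance lies in $[\sigma_k^2/2,2\sigma_k^2]$ and its fourth central moment is at most $32\kappa\sigma_k^4$. The new instance thus satisfies $(\mathrm C_{128\kappa})$, and every arm other than $k$ has gap at least $\Delta_k/\log T$.

Let $V=\sigma^2/\Delta_k^2\ge1$ and define $\Lambda$ by $e^{-\Lambda}=6K\Gamma V\log^2T/T$. The hypothesis and Markov's inequality give $\mathbb P(E^c)\le e^{-\Lambda}$ and $\mathbb P'(E)\le e^{-\Lambda}$. The claim is trivial if $\Lambda\le2$. Otherwise, (11) gives $\mathcal I\ge\Lambda-2$. By Lemma 2 and the bound on $H'$,
$$\frac1{\mathrm{KL}(\nu_k,\nu_k')}\ge\frac1{\mathcal K_k}-C\kappa-\frac C{\delta^2\log T}.$$
Multiply by $\Lambda-2\le\log T$ and use $1/\delta^2\le1/\mathcal K_k$.

**(b)** Modify arm 2 of $\nu^1$ so that it returns $2v$ with probability $1/v$ and follows its original law otherwise. Its mean is 2, so the new gap is 1. Its variance is $4v-3-1/v\in[2v,5v]$. Its fourth central moment is at most $41+16v^3\le22v^3$, so its kurtosis is at most $6v$. The divergence is $-\log(1-1/v)\le2/v$, and (12) concludes.

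**(c)** Take $\delta=(\log T)^{-1/4}$ and $a=\delta-3\delta^{q-1}$. Modify arm 2 of $\nu^\delta$ as follows. With probability $\delta^q$, it returns $4/\delta$. Otherwise, it follows the law on $\{-1,1\}$ with mean $a$.

For large $T$, its mean exceeds $\delta$ by at least $\delta^{q-1}/2\ge1/\log T$. Its variance tends to 1, and its $q$-th absolute moment is at most $1+4^q$. Moreover,
$$\mathrm{KL}(\nu_2,\nu_2')=-\log(1-\delta^q)-\tfrac12\log(1-a^2)=\frac{\delta^2}2-2\delta^q+O(\delta^{2q-2}+\delta^4).$$
As $2<q<4$, this is at most $\delta^2/2-\delta^q$ for large $T$. The hypothesis then gives
$$\mathcal I\le\log T-2(\log T)^{1-(q-2)/4}+(\log T)^{1/2+o(1)}\le\log T-\sqrt{\log T}.$$
Since $\mathbb E[N_2(T)]$ is polylogarithmic, (12) yields $\mathbb E'[N_1(T)]\ge e^{\sqrt{\log T}}/5$ for large $T$. ∎
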